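\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\Ent{\mathbf{H}}
\newcommand\Inf{\mathbf{I}}
\newcommand\F{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Gruppen secret sharing in the open\\
{\normalsize or}\\
what does it cost to get your password back?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $k$ out of $n$ gruppen secret sharing everyone owns an $s$ bit secret and
helps to back up the secrets of the others. Csirmaz showed that the optimal
share size is $(n-k)s$. His scheme, however, leaks when a member asks for her
secret back, unless her helpers can talk behind her back. We determine what
it costs to do without such hidden messages. If there are $d\ge k$ helpers,
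and a coalition of $k-1$ members may ask for $t\le k-1$ recoveries, then the
optimal size of the largest share is
$$
   \Big(n-k+\frac{t}{d-k+1}\Big)\,s .
$$
The lower bound holds for all perfectly secure schemes and any number of
rounds. It is attained in one round for infinitely many $s$, and for all
$s\ge\log_2 n$ when $d=k$. In particular, with $k$ helpers and unlimited
recoveries, $n$ independent Shamir schemes are optimal after all.

If $k$ helpers must restore the lost share as well, the storage is multiplied
by a factor instead. We find the optimal factor among linear schemes. As $k$
grows it tends to $(t+1)^{t+1}/t^t$, which is $4$ for a single recovery.
Nonlinear schemes gain nothing when $k\le 2t+2$, and they never gain more than
a factor of $\mathrm e/2$.
\end{abstract}

\section{Introduction}

The $n$ members of a team back up their passwords with one another. Any $k$
of them can compute all passwords, while $k-1$ of them know nothing about the
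passwords of the rest. Csirmaz \cite{csirmaz} called this {\em gruppen secret
sharing}. He proved that for $s$ bit passwords the optimal share size is
$(n-k)s$, as opposed to the $(n-1)s$ bits needed when each password is
distributed separately by Shamir's scheme \cite{shamir}.

One day Alice says that she has forgotten her password. With separate Shamir
schemes $k$ colleagues send her one value each, and no harm is done even if
she was lying. In the optimal scheme the same procedure tells her something
about the other passwords. This was noticed in \cite[Section 5]{csirmaz}, and
was cured by letting the helpers first exchange random masks which Alice must
not see. But the helpers may have no such channel: they might be reachable
only through Alice, or sit around the same table with her.

So we ask: how much of the saving survives if Alice hears everything that is
said?

Earlier work on getting back lost data without leaking secrets follows two
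lines, both concerned with the shares of one common secret.
\begin{enumerate}
\item The helpers have private channels among themselves. Then any linear
scheme can be repaired in two rounds with no extra storage, see
\cite{huang-bruck} and the survey \cite{laing-stinson}.
\item Each helper sends a single message. This is the subject of {\em secure
regenerating codes}; an adversary who reads the contents of some nodes and the
repair messages of others appears in \cite{shah}. With $k+1$ nodes, and the
repairs of $k-1$ of them exposed, each node must store $k$ times the size of
the secret \cite{tandon}. The codes of least bandwidth are studied in
\cite{shao} when at least half of the corrupted nodes have their repairs
exposed. The secrecy of determinant codes \cite{elyasi} is computed in
\cite{elmahdy} when all or none of them have.
\end{enumerate}
A community whose members guard each other's keys is also considered in
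\cite{kate}, with computational security. Our question differs from the two
lines above in that a member asks only for her own secret, which is a small
part of what she stores, and in that the discussion can be arbitrary.

Section \ref{sec:defs} has the definitions and the two theorems. Sections
\ref{sec:bound} and \ref{sec:schemes} answer the question: with $k$ helpers
each recovery granted to a coalition adds exactly one secret's length to every
share, until nothing is left of the saving; with $d$ helpers it adds a
$1/(d-k+1)$ fraction of this.

The masks of \cite{csirmaz} can also restore everything a member has stored.
In Sections \ref{sec:full} and \ref{sec:linear} we look at the price of doing
this in the open, with $k$ helpers. We determine it for linear schemes. For
arbitrary schemes our answer is exact in a range of the parameters, and is
within a factor of $1.36$ otherwise.

\section{Open recovery}\label{sec:defs}

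Let $P$ be the set of the $n$ participants, and $2\le k<n$. Participant $i$
has a secret $s_i$; the secrets are independent and uniform $s$ bit strings.
Her secret and her share together form her {\em state} $X_i$. We write $X_A$
for the states of the members of $A\subseteq P$, and $X=X_P$. All random
variables take finitely many values. As in \cite{csirmaz}, a gruppen scheme
must be {\em sound}: any $k$ states determine all secrets. It must also be
{\em perfect}: if $|G|=k-1$, then $X_G$ is independent of the collection of
the $n-k+1$ secrets outside $G$. Size means entropy in the lower bounds, and
length in bits in the constructions.

\begin{definition}\label{def:open}
Let $k\le d<n$. An {\em open recovery with $d$ helpers} specifies a protocol,
called a {\em session}, for each {\em claimant} $p\in P$ and each set
$B\subseteq P-\{p\}$ of $d$ {\em helpers}. In the session $p$ and the members
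of $B$ send finitely many messages, speaking in a fixed order. Given $X$ and
the earlier messages, the distribution of a message depends only on the
earlier messages and, if the sender is a helper, on his state. The sequence of
all messages is the {\em transcript}; transcripts of different sessions are
independent given $X$.

In {\em secret recovery} the transcript must determine $s_p$. In {\em full
recovery} it must determine $X_p$.
\end{definition}

Thus private coins and any number of rounds are allowed. The claimant does not
use her state, which she is supposed to have lost. Everybody follows the
protocol, but the claim of having lost something may be false.

\begin{definition}\label{def:secure}
The recovery is {\em $t$-secure} if the following holds for every set $G$ of
$k-1$ participants and any at most $t$ sessions whose claimants are in $G$.
The states $X_G$ together with the transcripts of these sessions are
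independent of the collection of secrets outside $G$.
\end{definition}

This is all that the lower bounds use, and our constructions give more. Their
recovery is {\em direct}: each helper sends the claimant one message, which is
a function of his state and of $p$, and receives nothing. They remain secure
when the coalition sees {\em all} messages that can ever be sent to $t$ of its
members. So with $t=k-1$ they can be used indefinitely, and we only consider
$1\le t\le k-1$.

A scheme is {\em linear} if the states are linear functions of a uniform
random vector over a finite field, and each message is a linear function of
the earlier messages and of the sender's state and coins.

\begin{theorem}\label{thm:secret}
Let $2\le k\le d<n$, $1\le t\le k-1$, and put $r=d-k+1$.

a) If a $k$ out of $n$ gruppen scheme has a $t$-secure open secret recovery
with $d$ helpers, then the shares of any $r$ participants have average size at
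least $(n-k+t/r)s$.

b) If $s$ is a large enough multiple of $r^{n+1}$, then there is such a
scheme, linear and with direct recovery, in which all shares have exactly this
size. When $d=k$, any $s\ge\log_2n$ will do. When $t=k-1$, any multiple $s$ of
$r$ with $s\ge r\log_2(n+r)$ will do.
\end{theorem}

Consequently no scheme with shares of size $(n-k)s$ survives even one open
session, however cleverly it is conducted. For $d=k$ and $t=k-1$ the bound is
$(n-1)s$, the share size of the separate Shamir schemes.

To state the result on full recovery, let
\begin{equation}\label{eq:R}
   R(k,t)=\min_{1\le\mu\le k-t}\ \binom{k}{\mu}\Big/\binom{k-1-t}{\mu-1}.
\end{equation}
Recall that without any requirement on recovery the optimal size of a state is
$(n-k+1)s$.

\begin{theorem}\label{thm:full}
Let $2\le k<n$ and $1\le t\le k-1$. Consider $k$ out of $n$ gruppen schemes
having a $t$-secure open full recovery with $k$ helpers.

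a) Every state has size at least $\min\{k,2t+1\}\cdot(n-k+1)s$.

b) If the scheme is linear, then every state has size at least
$R(k,t)\cdot(n-k+1)s$.

c) Let $\mu$ attain the minimum in (\ref{eq:R}). If $s$ is a large enough
multiple of $\binom{k-1-t}{\mu-1}$, then a linear scheme with direct recovery
meets the bound in b).
\end{theorem}

We will see that the bounds in a) and b) coincide for $k\le2t+2$, and that
their ratio is always below $\mathrm e/2$. For one recovery the factor is
$R(k,1)=k(k-1)/\lfloor k^2/4\rfloor$.

\medskip
Before the proofs, let us see what happens to Alice, Bob and Cecil when $n=3$
and $k=d=2$. Alice asks for her secret. Cecil knows nothing about it before
the session and knows all of it afterwards. Only Bob can have told him, so the
transcript holds $s$ bits of information on Bob's state. Alice has heard all
this, and must still know nothing about the other two secrets. As Bob's state
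would give her both, it has $2s$ bits beyond what the transcript revealed. So
Bob stores $3s$ bits, and his share is twice as long as in \cite{csirmaz}.

For a larger team take $n=10$ and $k=6$, where shares of size $4s$ suffice if
hidden messages are available. With six helpers, one open recovery raises this
to $5s$, and unlimited use raises it to $9s$. With nine helpers unlimited use
needs only $5.25s$.

\section{Every session has its price}\label{sec:bound}

The argument above rests on one observation. Whatever a group learns from a
session must be told by helpers outside the group, and these helpers reveal at
least that much about their own states. The next lemma makes this precise. It
is a variant of a standard property of public discussion, compare
\cite{csiszar-narayan}.

\begin{lemma}\label{lemma:talk}
Let $\Pi$ be the transcript of a session with helper set $B$, and let $C$ be a
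collection of transcripts of other sessions. For any $G\subseteq P$,
$$
   \Inf(X;\Pi\mid X_G,C)\le\sum_{i\in B-G}\Inf(X_i;\Pi\mid C).
$$
\end{lemma}
\begin{proof}
By the chain rule the left hand side is the sum of $\Inf(X;M\mid X_G,Y)$ over
the messages $M$, where $Y$ consists of $C$ and the messages preceding $M$.
The term is zero if $M$ is sent by the claimant or by a member of $G$. If the
sender is $i\in B-G$, then $\Ent(M\mid X,Y)=\Ent(M\mid X_i,Y)$, hence
$$
  \Inf(X;M\mid X_G,Y)\le \Ent(M\mid Y)-\Ent(M\mid X_i,Y)=\Inf(X_i;M\mid Y).
$$
Using the chain rule again, the last quantities add up to at most
$\Inf(X_i;\Pi\mid C)$ over the messages of $i$.
\end{proof}

\begin{lemma}\label{lemma:left}
Suppose the recovery is $t$-secure, $|G|=k-1$ and $i\notin G$. Let $C$ consist
of the transcripts of at most $t$ sessions with claimants in $G$. Then
$\Ent(X_i\mid X_G,C)\ge(n-k+1)s$.
\end{lemma}
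\begin{proof}
The $n-k+1$ secrets outside $G$ are independent of $(X_G,C)$, and they are
determined by $X_G$ and $X_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:secret} a)]
Let $A$ be a set of $r$ participants. As $r+k=d+1\le n$, there is a set $K$ of
$k$ further participants. Pick different $p_1,\dots,p_t\in K$, and let $\Pi_l$
be the transcript of the session in which $p_l$ is helped by the other $d$
members of $A\cup K$. Write $\Pi_{<l}$ for $(\Pi_1,\dots,\Pi_{l-1})$ and $\Pi$
for all $t$ transcripts.

The coalition $G_l=K-\{p_l\}$ contains $p_1,\dots,p_{l-1}$. Thus the secret of
$p_l$ is independent of $(X_{G_l},\Pi_{<l})$, while it is determined by
$\Pi_l$. Lemma \ref{lemma:talk} gives
$$
   s\le\Inf(X;\Pi_l\mid X_{G_l},\Pi_{<l})
    \le\sum_{i\in A}\Inf(X_i;\Pi_l\mid\Pi_{<l}).
$$
Summing over $l$ we get $\sum_{i\in A}\Inf(X_i;\Pi)\ge ts$. Since $t\le k-1$,
some $(k-1)$-element subset of $K$ contains all claimants. By Lemma
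\ref{lemma:left} then $\Ent(X_i\mid\Pi)\ge(n-k+1)s$ for each $i\in A$.
Altogether
$$
   \sum_{i\in A}\Ent(X_i)\ge ts+r(n-k+1)s,
$$
and the secrets of the members of $A$ account for only $rs$ of this.
\end{proof}

\section{Schemes which pay no more}\label{sec:schemes}

In each construction $\F$ is a field of characteristic $2$, and the dealer
picks a uniform element $\omega$ of a vector space over $\F$. The secrets,
shares and messages are linear functions of $\omega$. If the secrets are given
in advance, the dealer picks $\omega$ uniformly among the vectors consistent
with them. Security will always be checked as follows.

\begin{claim}\label{claim:shift}
Suppose that for all $T\subseteq G\subset P$ with $|T|=t$, $|G|=k-1$, and for
any prescribed values of the secrets outside $G$, some $\omega$ produces these
values while the states in $G$ and all messages addressed to members of $T$
are zero. Then the secrets are uniform and independent, the scheme is perfect,
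and the recovery is $t$-secure.
\end{claim}
\begin{proof}
Adding such an $\omega$ to the dealer's choice preserves its distribution and
everything the coalition sees, and shifts the secrets outside $G$ by an
arbitrary vector. In particular, any one secret can be shifted while all the
others stay fixed.
\end{proof}

We start with $d=k$, where bivariate polynomials do the job, much as in
verifiable secret sharing \cite{bgw}. Let $|\F|=2^s\ge n$ and fix different
elements $a_i$, $i\in P$. The dealer picks a polynomial $F(x,y)$ of degree
less than $k$ in $x$, and less than $n-k+1+t$ in $y$. The state of $i$ is the
polynomial $F(a_i,y)$, and her secret is its value $F(a_i,a_i)$ on the
diagonal. This leaves $n-k+t$ field elements for the share.

Any $k$ states determine $F$. To help $p$, participant $i$ sends $F(a_i,a_p)$.
From $k$ such values $p$ interpolates $F(x,a_p)$ and substitutes $x=a_p$. For
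Claim \ref{claim:shift} take
$$
   F(x,y)=z(y)\prod_{g\in G}(x-a_g)\prod_{p\in T}(y-a_p),
   \qquad \deg z\le n-k .
$$
It yields zero states in $G$ and zero messages to $T$, and a suitable $z$
gives any values at the $n-k+1$ diagonal points outside $G$.

\bigskip
With more helpers each of them should reveal only $1/r$ of a secret's length.
For a single secret this is what communication efficient secret sharing
achieves \cite{cess}. When $t=k-1$ a simple scheme is available. Let
$|\F|=2^{s/r}\ge n+r$, and fix different elements $a_i$ $(i\in P)$ and
$b_1,\dots,b_r$. For each $p$ the dealer picks a polynomial $f_p$ of degree
less than $d$. The secret of $p$ is $(f_p(b_1),\dots,f_p(b_r))$, and each
$i\ne p$ receives $f_p(a_i)$. Moreover each of the sums
$$
    \sum_{p\in P}a_p^h\,f_p(b_j),\qquad 2\le j\le r,\quad 0\le h<n-k,
$$
is distributed by a separate $k$ out of $n$ Shamir scheme. A share has
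$n-1+(r-1)(n-k)=r(n-k)+t$ field elements, as required.

The helpers of $p$ send her the values $f_p(a_i)$. Any $k$ participants know
the above sums and their own secrets, so solving Vandermonde systems they get
$f_p(b_j)$ for all $p$ and $j\ge2$. For $p$ not among them they then know
$f_p$ at $k+r-1=d$ places, which shows soundness. For Claim \ref{claim:shift}
let $f_g=0$ for $g\in G$. Let the other $f_p$ vanish at the $k-1$ places $a_g$
and take the prescribed values at the $r$ places $b_j$. Finally, let all
Shamir shares in $G$ be zero.

\bigskip
The general case is more delicate, since the scheme must exploit that only $t$
members of the coalition are claimants without knowing who they are. We use
the array code of Ye and Barg \cite[Construction 2]{ye-barg} with polynomials
as entries, and put weights into their repair sums.

Let $|\F|=2^{s/r^{n+1}}$ and $w=r(n-k+1)+t$. Fix different field elements
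$a_{i,j}$ for $i\in P$ and $1\le j\le r$. A {\em layer} is a vector
$u\in\{1,\dots,r\}^P$, and $u[p\to j]$ denotes $u$ with its $p$-th coordinate
changed to $j$. For each layer $u$ the dealer picks polynomials $c_{i,u}(y)$,
$i\in P$, of degree less than $w$, subject to
\begin{equation}\label{eq:check}
   \sum_{i\in P}a_{i,u_i}^h\,c_{i,u}=0\qquad(0\le h<n-k).
\end{equation}
The state of $i$ consists of her $r^n$ polynomials $c_{i,u}$. Her secret
consists of the $r^{n+1}$ values $c_{i,u}(a_{i,l})$, $1\le l\le r$. The share
is thus $(w-r)/r=n-k+t/r$ times as long as the secret. By (\ref{eq:check}) any
$k$ states determine the others, so the scheme is sound.

Let $\varepsilon\in\F-\{0,-1\}$ be a constant to be chosen later. Put
$\theta_{l,l}=1+\varepsilon$, and $\theta_{l,j}=\varepsilon$ for $j\ne l$. To
help $p$, participant $i$ sends
$$
   m_i=\sum_{j=1}^r\theta_{l,j}\,c_{i,u[p\to j]}(a_{p,l})
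$$
for each $l$ and each choice of the coordinates of $u$ other than the $p$-th.
Evaluate (\ref{eq:check}) for the layers $u[p\to j]$ at $y=a_{p,l}$, and add
the results with weights $\theta_{l,j}$:
$$
   \sum_{i\ne p}a_{i,u_i}^h\,m_i+
   \sum_{j=1}^r a_{p,j}^h\,\theta_{l,j}\,c_{p,u[p\to j]}(a_{p,l})=0
   \qquad(0\le h<n-k).
$$
After hearing $d$ helpers, $p$ has a Vandermonde system in $(n-1-d)+r=n-k$
unknowns. As no $\theta_{l,j}$ is zero, she obtains the values
$c_{p,u[p\to j]}(a_{p,l})$, and these make up her secret.

To check Claim \ref{claim:shift}, fix $T\subseteq G$ and let $O=P-G$. For
arbitrary polynomials $z_u$ of degree less than $w$, put $c_{g,u}=0$ for
$g\in G$, and
$$
   c_{i,u}=z_u\prod_{i'\in O-\{i\}}(a_{i,u_i}-a_{i',u_{i'}})^{-1}
   \qquad(i\in O).
$$
Since $|O|=n-k+1$, Lagrange's formula shows that (\ref{eq:check}) holds. The
multiplier of $z_u$ is nonzero and does not depend on $u_p$ for $p\in T$. It
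is therefore enough to show that the quantities
\begin{equation}\label{eq:square}
   z_u(a_{i,l})\quad(i\in O),\qquad\qquad
   \sum_{j=1}^r\theta_{l,j}\,z_{u[p\to j]}(a_{p,l})\quad(p\in T)
\end{equation}
can be prescribed freely: the first ones give the secrets, and the second ones
we set to zero. There are $(n-k+1)r^{n+1}$ of the first kind and $tr^n$ of the
second, $wr^n$ in total. This is also the number of coefficients of the $z_u$,
so (\ref{eq:square}) is a square system. Its determinant is a polynomial in
$\varepsilon$ of degree at most $tr^n$.

At $\varepsilon=0$ the quantities of the second kind become $z_u(a_{p,u_p})$,
for all $u$ and all $p\in T$. Then (\ref{eq:square}) simply evaluates each
$z_u$ at $w$ different places, and so the determinant is not the zero
polynomial. There are at most $3^n$ pairs $T\subseteq G$. Thus if
$|\F|>3^ntr^n+2$, some $\varepsilon\notin\{0,-1\}$ works for all of them. This
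completes the proof of Theorem \ref{thm:secret}.

\section{Getting everything back}\label{sec:full}

Suppose now that a session restores the whole state, and $d=k$. Whatever is
added to the shares to protect a recovery must then be recovered as well.

Fix a participant $i$ and a set $N$ of $k$ other participants, and let
$Q=N\cup\{i\}$. For $j\in N$ let $\Pi_j$ be the transcript of the session in
which $j$ is helped by $Q-\{j\}$, and let $Z_j=X_{N-\{j\}}$. For
$T\subseteq N$ write $\Pi_T=(\Pi_p)_{p\in T}$.

The distribution of a transcript depends only on the states of the helpers,
and the transcript determines the state of the claimant. So any $k$ states in
$Q$ determine the remaining one. It follows that
\begin{equation}\label{eq:det}
   (Z_j,\Pi_j)\mbox{ determines }X_i,\qquad
   (Z_j,X_i)\mbox{ determines }X_Q .
\end{equation}
Consider the following averages, taken over the $l$-element subsets $T$ of $N$
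and, in the second case, over $j\in N-T$:
$$
   D_l=\mathop{\rm avg}\ \Ent(X_i\mid\Pi_T),\qquad
   E_l=\mathop{\rm avg}\ \Ent(X_i\mid\Pi_T,Z_j).
$$
We want to estimate $D_0=\Ent(X_i)$, and Lemma \ref{lemma:left} says that
\begin{equation}\label{eq:Et}
   E_t\ge(n-k+1)s .
\end{equation}
Apply Lemma \ref{lemma:talk} to $\Pi_j$ with $G=N-\{j\}$. The only helper
outside $G$ is $i$, so by (\ref{eq:det}) we have
$\Ent(X_i\mid\Pi_T,Z_j)\le\Inf(X_i;\Pi_j\mid\Pi_T)$. On average this reads
\begin{equation}\label{eq:DE}
   D_l-E_l\ge D_{l+1}\qquad(0\le l<k).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:full} a)]
The difference $E_l-E_{l+1}$ is the average of
$\Inf(X_i;\Pi_p\mid\Pi_T,Z_j)$ over $|T|=l$ and different $p,j\in N-T$. The
transcripts are independent given $X_Q$, thus by (\ref{eq:det}) this term
equals
$$
   \Ent(\Pi_p\mid\Pi_T,Z_j)-\Ent(\Pi_p\mid X_Q),
$$
which cannot increase when $T$ grows. Hence the sequence $E_0,\dots,E_{k-1}$
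is nonincreasing and convex. Let $L=\min\{k,2t+1\}$. The mean of the indices
$0,\dots,L-1$ is at most $t$, so (\ref{eq:DE}) and Jensen's inequality give
$D_0\ge E_0+\dots+E_{L-1}\ge LE_t$. Now use (\ref{eq:Et}).
\end{proof}

For the construction we take the determinant code of Elyasi and Mohajer
\cite{elyasi}, written in the language of multilinear algebra as in
\cite{duursma-li-wang}. What remains to be done is to find a place in each
state for its owner's secret.

\begin{proof}[Proof of Theorem \ref{thm:full} c)]
Let $\F$ have $2^{s/\binom{k-1-t}{\mu-1}}\ge n+k-t$ elements, and fix
different $a_i\in\F$ for $i\in P$. Choose vectors $v_i$ $(i\in P)$ and
$u_0,\dots,u_{k-1-t}$ in $\F^k$ so that any $k$ of them form a basis;
Vandermonde vectors will do. The dealer picks a multilinear map
$\varphi(v;w_1,\dots,w_\mu)$ of $\mu+1$ vectors from $\F^k$, whose values are
polynomials in $y$ of degree at most $n-k$. The map is alternating in
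$w_1,\dots,w_\mu$, and is subject to the identity
\begin{equation}\label{eq:closed}
   \sum_{l=0}^{\mu}(-1)^l\,
      \varphi(w_l;w_0,\dots,w_{l-1},w_{l+1},\dots,w_\mu)=0 .
\end{equation}
The state of $i$ is the alternating map $\varphi(v_i;\cdot)$, which is
described by $\binom k\mu(n-k+1)$ field elements. For a $(\mu-1)$-element
subset $J$ of $\{1,\dots,k-1-t\}$, let $u_J$ list the $u_h$, $h\in J$, in
increasing order. The secret of $i$ consists of the values of the polynomials
$\varphi(v_i;u_0,u_J)$ at $y=a_i$. These are $\binom{k-1-t}{\mu-1}$
coordinates of the state in a suitable basis, and the other coordinates form
the share. So the sizes are as claimed. Any $k$ states determine $\varphi$,
hence the scheme is sound.

To help $p$, participant $i$ sends the map $\varphi(v_i;v_p,\cdot)$. From $k$
of these $p$ computes $\varphi(v;v_p,\cdot)$ for every $v$. She then knows all
terms of (\ref{eq:closed}) with $w_0=v_p$ and $l\ge1$, and the remaining term
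is her state.

Finally we check Claim \ref{claim:shift}. Let $\lambda$ be the linear form
with $\lambda(v_g)=0$ for $g\in G$ and $\lambda(u_0)=1$. It is nonzero at
$v_i$ for $i\notin G$. The vectors $v_p$ $(p\in T)$ and $u_0,\dots,u_{k-1-t}$
form a basis; let $\xi_h$ be the coordinate belonging to $u_h$. For $J$ as
above, let $\Delta_J(w_1,\dots,w_\mu)$ be the determinant whose rows are the
values of $\lambda$ and of the $\xi_h$, $h\in J$, on $w_1,\dots,w_\mu$. With
arbitrary polynomials $z_J$ of degree at most $n-k$ put
$$
   \varphi(v;w_1,\dots,w_\mu)=
      \lambda(v)\sum_J z_J(y)\,\Delta_J(w_1,\dots,w_\mu).
$$
Then (\ref{eq:closed}) holds, being the expansion of determinants with two
equal rows. The states in $G$ are zero. So are the messages to $p\in T$, as
$\lambda$ and all $\xi_h$ vanish at $v_p$. Moreover $\Delta_J(u_0,u_{J'})$ is
$1$ if $J=J'$ and $0$ otherwise. Hence the secret of $i\notin G$ consists of
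the elements $\lambda(v_i)z_J(a_i)$, and these can be prescribed by
interpolation.
\end{proof}

Let us compare the bounds. Taking $\mu=1$ in (\ref{eq:R}) gives $R(k,t)\le k$,
and taking $\mu=2$ gives $R(2t+2,t)\le2t+1$. By part a), therefore, our scheme
is optimal among all schemes when $k\le2t+2$. In general, the reciprocal of
the fraction in (\ref{eq:R}) is the probability that a random $\mu$-element
subset of a $k$-element set contains a given point and misses $t$ other given
points. It equals $f(\mu)$, where
\begin{equation}\label{eq:f}
   f(z)=\frac{z}{k-t}\,P_t(z),\qquad
   P_l(z)=\prod_{h=0}^{l-1}\Big(1-\frac z{k-h}\Big).
\end{equation}
If the points are put into the subset independently with probability $x$, then
the same event has probability $x(1-x)^t$, and this cannot exceed the maximum
over the sizes $\mu$. With $x=1/(t+1)$ we get
$$
   R(k,t)\le\frac{(t+1)^{t+1}}{t^t}
    =\exp\Big(1+\int_t^{t+1}\!\ln x\,dx\Big)<\frac{\mathrm e}2\,(2t+1),
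$$
the last step by the concavity of the logarithm. So the bounds in a) and b)
differ by a factor less than $\mathrm e/2$. As $k\to\infty$, $f(kx)$ tends to
$x(1-x)^t$ uniformly on $[0,1]$, hence $R(k,t)$ tends to $(t+1)^{t+1}/t^t$.

\section{No linear scheme does better}\label{sec:linear}

It remains to prove Theorem \ref{thm:full} b). The extra tool is a rank
inequality of Prakash and Krishnan \cite{prakash}, see also \cite{duursma}.
They applied it to the parity check matrix of a whole code. We apply it inside
the state of a single participant, once for each set of earlier claimants, and
then add up the results with suitable weights. For completeness we include a
proof in the form we need.

\begin{lemma}[\cite{prakash}]\label{lemma:rank}
Let $U_1,\dots,U_\kappa$ be subspaces of a finite dimensional space $W$. Let
$A_1,\dots,A_\kappa$ be linear maps defined on $W$ such that $A_j$ is
injective on $U_j$. Then for each integer $\rho\ge0$,
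$$
   \sum_{p\ne j}\dim A_p(U_j)-2\rho\sum_j\dim U_j+\rho(\rho+1)\dim W\ge0 .
$$
\end{lemma}
\begin{proof}
Define subspaces $W=V_j^0\supseteq V_j^1\supseteq\cdots$ for
$0\le j\le\kappa$ as follows. For $h\ge1$ let $V_0^h=0$ and
$V_j^h=V_{j-1}^h+I_j^{h-1}$, where $I_j^h=V_{j-1}^h\cap U_j$. Note that
$I_j^0=U_j$, and $V_j^h=0$ for $h>j$. The two summands of $V_j^h$ intersect in
$I_j^h$. Thus for any linear map $A$,
\begin{equation}\label{eq:step}
   \dim A(V_j^h)-\dim A(V_{j-1}^h)\le\dim A(I_j^{h-1})-\dim A(I_j^h),
\end{equation}
with equality when $A$ is the identity. Sum (\ref{eq:step}) with $A=A_p$ over
$h\ge1$ and $j<p$. As $A_p$ is injective on $I_p^h\subseteq V_{p-1}^h$, we get
$$
  \sum_{j<p}\dim A_p(U_j)\ge\sum_{h\ge1}\dim A_p(V_{p-1}^h)
  \ge\sum_{h\ge1}\dim I_p^h
  =\sum_{h\ge1}(h-1)\big(\dim V_p^h-\dim V_{p-1}^h\big).
$$
The last step is the equality case of (\ref{eq:step}), which also gives
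$\sum_{h\ge1}\dim V_\kappa^h=\sum_j\dim U_j$. Summing over $p$,
$$
   \sum_p\sum_{j<p}\dim A_p(U_j)-\rho\sum_j\dim U_j
   \ge\sum_{h\ge1}(h-1-\rho)\dim V_\kappa^h
   \ge-\frac{\rho(\rho+1)}2\dim W .
$$
Add to this the same inequality for the reversed order of the indices.
\end{proof}

We keep the notation of Section \ref{sec:full}. For $0\le l<t$ put
$\kappa=k-l\ge2$, and define a linear functional $\Lambda_l$ on the real
polynomials of degree at most two by
$$
  \Lambda_l(1)=D_l,\qquad \Lambda_l(z)=\kappa E_l,\qquad
  \Lambda_l\big(z(z-1)\big)=\kappa(\kappa-1)(E_l-E_{l+1}).
$$

\begin{lemma}\label{lemma:pos}
In a linear scheme $\Lambda_l\big((z-\rho)(z-\rho-1)\big)\ge0$ for all
integers $\rho\ge0$.
\end{lemma}
\begin{proof}
From each message subtract the known contribution of the earlier ones. What
remains of the messages of a participant is a linear function of his state and
coins. After an invertible linear transformation it splits into a linear
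function of the state alone, and independent uniform noise. The noise affects
neither the recovery nor the $D_l$ and $E_l$. So we may assume that $\Pi_p$
consists of one linear function of each helper's state. Let $A_p$ be the
function belonging to our participant $i$.

Fix $T\subset N$ with $|T|=l$. Let $W_T$ be the space of values of $X_i$ on
those choices of the dealer for which $\Pi_T=0$. For $j\in N-T$ let
$U_{T,j}\subseteq W_T$ be the space of values of $X_i$ when $Z_j=0$ as well.
Their dimensions, multiplied by $\log_2|\F|$, are $\Ent(X_i\mid\Pi_T)$ and
$\Ent(X_i\mid\Pi_T,Z_j)$.

If $Z_j=0$ and $A_jX_i=0$, then $\Pi_j=0$, and $X_i=0$ by (\ref{eq:det}). So
$A_j$ is injective on $U_{T,j}$. For $p\in N-T$ different from $j$ the map
$A_p$ vanishes on $U_{T\cup\{p\},j}\subseteq U_{T,j}$, thus
$$
   \dim A_p(U_{T,j})\le\dim U_{T,j}-\dim U_{T\cup\{p\},j}.
$$
Apply Lemma \ref{lemma:rank} to the $\kappa$ subspaces $U_{T,j}$ of $W_T$, and
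average over $T$. The result is the claim, because
$(z-\rho)(z-\rho-1)=z(z-1)-2\rho z+\rho(\rho+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full} b)]
Let $\mu$ attain the minimum in (\ref{eq:R}), and put
$\gamma=f(\mu)=1/R(k,t)$, with $f$ as in (\ref{eq:f}). By (\ref{eq:Et}) it
suffices to prove $\gamma D_0\ge E_t$.

As $f$ vanishes at $0$ and at $k-t+1$, we have $f(\mu\pm1)\le\gamma$. So the
polynomial $(f(z)-\gamma)/(z-\mu)$ is nonnegative at $\mu-1$ and nonpositive
at $\mu+1$, and has a root $\nu\in[\mu-1,\mu+1]$. Then
$$
    q(z)=(z-\mu)(z-\nu)
$$
divides $f-\gamma$. From $f(\nu)=\gamma>0$ we see that $\nu$, like $\mu$, lies
in the open interval $(0,k-t+1)$. The polynomial $q$ is a convex combination
of $(z-\mu+1)(z-\mu)$ and $(z-\mu)(z-\mu-1)$. Therefore $\Lambda_l(q)\ge0$ by
Lemma \ref{lemma:pos}.

For $0\le l\le t$ let $g_l(z)=\alpha_l+\beta_lz$ be the line which meets the
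graph of $\gamma/P_l$ at $\mu$ and $\nu$, or touches it at $\mu$ if $\nu=\mu$.
Since $q$ divides $f-\gamma$, the function $f/P_l$ gives the same line. On
$(0,k-t+1)$ the function $\gamma/P_l$ is nondecreasing, so $\beta_l\ge0$. On
the same interval $f/P_l$ is $z$ times a nonincreasing function, so
$\alpha_l\ge0$. At the two ends we have $g_0=\gamma$ and $g_t=z/(k-t)$. Hence
the numbers
$$
    \Psi_l=\alpha_lD_l+\beta_l(k-l)E_l
$$
satisfy $\Psi_0=\gamma D_0$ and $\Psi_t=E_t$. We show that they are
nonincreasing.

Let $l<t$ and $\kappa=k-l$. Since $P_{l+1}=(1-z/\kappa)P_l$, the polynomial
$g_l-(1-z/\kappa)g_{l+1}$ vanishes at $\mu$ and $\nu$, doubly if they
coincide. Comparing the coefficients of $z^2$ gives
$$
   g_l=\alpha_{l+1}\Big(1-\frac z\kappa\Big)
       +\beta_{l+1}\,z\Big(1-\frac z\kappa\Big)
       +\frac{\beta_{l+1}}\kappa\,q .
$$
Now apply $\Lambda_l$. The left hand side becomes $\Psi_l$. On the right,
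$\Lambda_l(1-z/\kappa)=D_l-E_l\ge D_{l+1}$ by (\ref{eq:DE}), while
$\Lambda_l\big(z(1-z/\kappa)\big)=(\kappa-1)E_{l+1}$ by definition, and
$\Lambda_l(q)\ge0$. All three coefficients are nonnegative, so
$\Psi_l\ge\Psi_{l+1}$.
\end{proof}

Linearity was used only in Lemma \ref{lemma:pos}. Recently Tian \cite{tian}
proved that the trade-off between storage and bandwidth which was derived in
\cite{prakash} holds for nonlinear codes too. We have not been able to adapt
his method to Lemma \ref{lemma:pos}, and the optimal cost of full recovery in
nonlinear schemes remains open for $k\ge2t+3$. In the first such case, $k=5$
and $t=1$, the factor is between $3$ and $10/3$.

\end{document}
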